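\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\GW}{\mathcal{GW}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Metric Measure Embedding and Optimal Transport Recover\\ the Gromov-Wasserstein Distance Within a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sub-embedding robust Wasserstein (SERW) cost of Alaya, B\'erar, Gasso and Rakotomamonjy compares two metric measure spaces by embedding them in a Euclidean space and solving an optimal transport (OT) problem up to an orthogonal map. Its cost relation with the Gromov-Wasserstein (GW) distance contains logarithmic factors and additive moment terms. We remove both by restricting the adversary in SERW to four explicit pairs of spectral embeddings. {\it (i)} The resulting distance lies between $\frac12\GW$ and $\GW$ for all metric measure spaces with finite second moment. For metrics of negative type, $\frac12$ improves to $1/\sqrt2$. {\it (ii)} A single symmetry-respecting embedding per space achieves a constant factor for negative type, and cannot do so in general. {\it (iii)} For negative type, if the embeddings must have distortion $\tau$ and dimension $d$, the best additive error has order $1/\tau+1/\sqrt d$, in a range of parameters that includes the original ones.
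\end{abstract}

\section{Introduction}

Matching shapes, graphs or vocabularies requires comparing distributions that live on unrelated spaces. One way is the GW distance \cite{Mem11,Sturm}, which looks for a coupling that distorts pairwise distances as little as possible. Another is to embed each space separately in a Euclidean space and to align the two images by OT and an orthogonal map \cite{Grave,AMJJ}. It is natural to ask how well the second approach can reproduce the first.

Alaya et al.\ \cite{ABGR} study this question through SERW, a min-max cost $\cS_d$ modelled on \cite{PC}. For spaces with at most $n$ points, an adversary chooses embeddings of distortion $O(\log n)$ in dimension $d=O(\log^2n)$. Their cost relation (Propositions 4 and 5 there) is
\begin{equation}\label{eq:old}
\tfrac12\GW^2-\alpha\underline M\ \le\ \cS_d^2\ \le\ \beta\,\GW^2+4\beta\overline M ,
\end{equation}
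where $\underline M,\overline M$ are built from moments of the measures, $\alpha$ and $\beta$ depend on the distortions, and $\beta$ has order $\log^2n$. The upper bound does not tend to zero with $\GW$.

The other comparisons we know of require more structure. For subsets of a fixed Euclidean space, GW controls OT modulo isometries through H\"older bounds that depend on the dimension and the diameter \cite{Mem08,MN}. For squared Euclidean and inner product costs there are bounds whose constants degenerate with the smallest covariance eigenvalues \cite{ZGMS,ZGGMS}. The embedded Wasserstein metric of \cite{Beier} needs isometric embeddings in a common target. The embedding closest to ours is the distance kernel embedding of Maria, Oudot and Solomon \cite{MOS}. Its stability bound depends on spectral gaps, and its inverse bound, for the Gromov-Hausdorff distance, has additive errors; see also \cite{LM} on multidimensional scaling. There are also exact variational formulas for GW \cite{ZGMS,HFV,RMPG}. In particular, Houry, Feydy and Vialard \cite{HFV} treat costs of negative type by a penalized minimization over all Hilbert-Schmidt maps between feature spaces. Such formulas do not express GW as a transport distance modulo orthogonal maps.

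To our knowledge, no purely multiplicative cost relation with an absolute constant was known, for general spaces or for the class of all Euclidean point clouds. Our contributions are the following.
\begin{itemize}
\item We keep the min-max form of SERW and give the adversary four pairs of embeddings. This yields a metric $\cS_*$ with $\frac12\GW\le\cS_*\le\GW$, with no assumption of finiteness, compactness, dimension or spectral gap (Theorem~\ref{thm:main}). The comparison holds for each coupling separately. For negative type the factor is $\sqrt2$, and no family of embeddings does better coupling by coupling (Proposition~\ref{prop:sharp}).
\item We show when the adversary can be dropped. One embedding per space suffices for negative type. For general spaces, no single embedding that respects symmetries achieves any constant factor (Theorem~\ref{thm:fixed}).
\item We return to embeddings of prescribed distortion and dimension, and find the optimal order of the additive error (Theorem~\ref{thm:trade}). With the parameters of \cite{ABGR} it is $1/\log n$ times the size of the spaces for negative type. For general metrics it does not tend to zero.
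\end{itemize}
Some change to the definition of SERW is unavoidable, since the original cost does not vanish between a space and itself (Remark~\ref{rem:zero}).

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} constructs the embeddings and states the results. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

An mm-space $(X,d_X,\mu)$ is a complete separable metric space with a Borel probability measure of full support, whose \emph{size} $\Delta_X=(\iint d_X^2\diff\mu\diff\mu)^{1/2}$ is finite. We write $(Y,d_Y,\nu)$ for a second mm-space and $\Pi(\mu,\nu)$ for the set of couplings. An isomorphism is a measure-preserving bijective isometry.

The space $X$ has \emph{negative type} if $\sum_{i,j}c_ic_jd_X(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. Equivalently \cite{Sch}, $d_X(x,x')=\|g(x)-g(x')\|^2$ for some map $g$ into a Hilbert space. Subsets of Euclidean spaces, of $\ell_1$, of trees, of round spheres and of real hyperbolic spaces have negative type.

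\paragraph{Wasserstein distance up to an orthogonal map.}
Let $H$ be a real separable Hilbert space with orthogonal group $O(H)$. For square integrable $\phi:X\to H$ and $\psi:Y\to H$, put $\|\phi-\psi\|_\pi^2=\int\|\phi(x)-\psi(y)\|^2\diff\pi(x,y)$ and
\[
P_\pi(\phi,\psi)=\inf_{r\in O(H)}\|\phi-r\psi\|_\pi^2,\qquad
\cP^2(\phi,\psi)=\inf_{\pi\in\Pi(\mu,\nu)}P_\pi(\phi,\psi).
\]
This is the fixed sub-embedding cost FSERW of \cite{ABGR}. By Minkowski's inequality,
\begin{equation}\label{eq:pert}
|\cP(\phi,\psi)-\cP(\phi',\psi')|\le\|\phi-\phi'\|_{L^2(\mu)}+\|\psi-\psi'\|_{L^2(\nu)} .
\end{equation}

\paragraph{Gromov-Wasserstein distance.}
We set
\[
J_\pi=\iint|d_X(x,x')-d_Y(y,y')|^2\diff\pi(x,y)\diff\pi(x',y'),\qquad
\GW^2(X,Y)=\inf_{\pi\in\Pi(\mu,\nu)}J_\pi .
\]
This is a metric on isomorphism classes \cite{Mem11,Sturm}. In \cite{ABGR} all the squared costs carry a factor $\frac12$. We omit it, which changes no ratio.

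\paragraph{Metric embedding.}
A \emph{$\tau$-embedding} is a map $\phi:X\to\R^d$ with
$d_X(x,x')\le\|\phi(x)-\phi(x')\|\le\tau\,d_X(x,x')$. For finite spaces with base points $0$, the SERW cost is
\[
\cS_d^2(X,Y)=\inf_{\pi\in\Pi(\mu,\nu)}\ \inf_{r\in O(\R^d)}\ \sup_{\phi,\psi}\ \|\phi-r\psi\|_\pi^2 ,
\]
where $\phi,\psi$ range over the embeddings of the allowed distortion that send $0$ to $0$.

\begin{remark}\label{rem:zero}
If $\psi$ is admissible then so is $-\psi$. Averaging the two costs gives
\[
\cS_d^2(X,Y)\ge\int\|\phi\|^2\diff\mu+\int\|\psi\|^2\diff\nu\ge\int d_X^2(x,0)\diff\mu+\int d_Y^2(y,0)\diff\nu .
\]
So $\cS_d(X,X)>0$ unless $X$ is a point. Contrary to what is stated in \cite{ABGR}, $\cS_d$ is therefore not a distance, and the last term of \eqref{eq:old} cannot be removed unless the adversary is restricted. Since GW does not involve base points, we do not use them below.
\end{remark}

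\section{Spectral embedding and OT for distribution alignment}\label{sec:main}

We first construct the embeddings and the distance. We then give the cost relation with GW, and finally treat fixed embeddings and embeddings of low distortion.

\subsection{Spectral sub-embedding OT}

Define the mean distances and the centered distance kernel by
\[
e_X(x)=\int d_X(x,x')\diff\mu(x'),\qquad m_X=\int e_X\diff\mu,
\]
\[
k_X(x,x')=d_X(x,x')-e_X(x)-e_X(x')+m_X .
\]
The integral operator $K_X$ with kernel $k_X$ is self-adjoint and Hilbert-Schmidt on $L^2(\mu)$, and it annihilates constants. Let $(\lambda_i^+)$ and $(-\lambda_i^-)$ be its positive and negative eigenvalues, with orthonormal eigenfunctions $(u_i^+)$ and $(u_i^-)$. Padding with zeros if necessary, put
\[
\phi_X^\pm(x)=\big(\pm\langle k_X(x,\cdot),u_i^\pm\rangle\big)_i\in\ell_2 ,
\]
so that $\phi^\pm_X=(\lambda_i^\pm u_i^\pm)_i$ almost everywhere. The weights are $\lambda_i$, as in diffusion maps \cite{CL}, rather than the $\sqrt{\lambda_i}$ of \cite{MOS,LM,HFV}.

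\begin{definition}
Let $\HH=\R\oplus\ell_2\oplus\ell_2$. For $s=(s_+,s_-)\in\{-1,1\}^2$ put
$\Phi_X^s=(e_X,\,s_+\phi_X^+,\,s_-\phi_X^-)$, and write $\Phi_X=\Phi_X^{(1,1)}$. The \emph{spectral SERW distance} is given by
\[
\cS_*^2(X,Y)=\inf_{\pi\in\Pi(\mu,\nu)}C_\pi,\qquad
C_\pi=\inf_{r\in O(\HH)}\ \max_{s\in\{-1,1\}^2}\|\Phi_X^s-r\Phi_Y^s\|_\pi^2 .
\]
\end{definition}

The maps $\Phi^s_X$ depend on $X$ alone. For a finite space they are obtained from one eigendecomposition.

\begin{lemma}\label{lem:basic}
Each $\Phi_X^s$ is injective and $1$-Lipschitz. For every coupling $\pi$,
\begin{equation}\label{eq:split}
C_\pi=\|e_X-e_Y\|_\pi^2+P_\pi(\phi_X^+,\phi_Y^+)+P_\pi(\phi_X^-,\phi_Y^-).
\end{equation}
In particular, $C_\pi$ does not depend on the choice or the order of the eigenfunctions.
\end{lemma}

\subsection{Cost relation between GW and spectral SERW}

\begin{theorem}\label{thm:main}
For all mm-spaces $X,Y$ and all $\pi\in\Pi(\mu,\nu)$, one has $\frac14J_\pi\le C_\pi\le J_\pi$. Consequently
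\[
\tfrac12\,\GW(X,Y)\le\cS_*(X,Y)\le\GW(X,Y),
\]
and $\cS_*$ is a metric on isomorphism classes of mm-spaces. If $X$ and $Y$ have negative type, then $C_\pi\ge\frac12J_\pi$ and $\cS_*(X,Y)\ge\GW(X,Y)/\sqrt2$.
\end{theorem}

The theorem controls matchings as well as values. A coupling that is optimal for $\cS_*$ satisfies $J_\pi^{1/2}\le2\,\GW(X,Y)$, and $J_\pi^{1/2}\le\sqrt2\,\GW(X,Y)$ for negative type. The main tool in the proof is an operator inequality of Araki and Yamagami \cite{AY}, applied on $L^2(\pi)$.

\begin{proposition}\label{prop:sharp}
(a) The constants $\frac12$ and $1$ in the comparison of $\cS_*$ with $\GW$ cannot be improved.

(b) Let $X$ be a uniform two-point space. Let $(\phi^i)_{i\in I}$ be any nonempty family of maps from $X$ to a Hilbert space, and $G$ any group of isometries of that space. If
\[
c_1J_\pi\le\inf_{r\in G}\sup_{i\in I}\|\phi^i-r\phi^i\|_\pi^2\le c_2J_\pi\qquad\text{for all }\pi\in\Pi(\mu,\mu),
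\]
then $c_2\ge2c_1$.
\end{proposition}

\subsection{Fixed sub-embedding for distribution alignment}

Let $h_0=(1,0,0)\in\HH$. The mean of $\Phi_X$ is $m_Xh_0$. Put $\sigma_X=\|\Phi_X-m_Xh_0\|_{L^2(\mu)}$ and
\[
\Psi_X=\Phi_X+\sigma_Xh_0 .
\]
Call a map $\phi:X\to H$ \emph{equivariant} if its Gram kernel $\langle\phi(x),\phi(x')\rangle$ is invariant under the automorphisms of $X$. This holds for $\Psi_X$, and for any construction that is determined by the metric and the measure up to an orthogonal map.

\begin{theorem}\label{thm:fixed}
(a) If $X$ and $Y$ have negative type, then for every coupling $\pi$ and every $T>0$,
\[
\frac{J_\pi}{12}\le P_\pi(\Psi_X,\Psi_Y)\le3J_\pi,\qquad
\frac{J_\pi}{2(1+\Delta_X\Delta_Y/T^2)}\le P_\pi(\Phi_X+Th_0,\Phi_Y+Th_0)\le J_\pi .
\]
(b) Assign to each finite mm-space $X$ with uniform measure an equivariant map $\phi_X:X\to\ell_2$. There are no constants $0<c_1\le c_2<\infty$ such that
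$c_1\GW(X,Y)\le\cP(\phi_X,\phi_Y)\le c_2\GW(X,Y)$ for all such $X,Y$.
\end{theorem}

\subsection{Embeddings of prescribed distortion and dimension}

The maps above do not have bounded distortion, and they use about as many coordinates as $X$ has points. We now determine the price of the constraints imposed in \cite{ABGR}.

\begin{definition}
Let $L\ge1$ and $\eps\ge0$. Maps $\phi_X:X\to\R^d$, one for each $X$ in a class of mm-spaces, satisfy the \emph{cost relation $(L,\eps)$} if there is a scaling factor $\kappa>0$ such that, for all $X,Y$ in the class,
\[
L^{-1}\GW(X,Y)-\eps(\Delta_X+\Delta_Y)\le\kappa\,\cP(\phi_X,\phi_Y)\le L\,\GW(X,Y)+\eps(\Delta_X+\Delta_Y).
\]
\end{definition}

For $n\ge2$, let $\mathcal M_n$ be the class of mm-spaces with at most $n$ points, and $\mathcal N_n$ the subclass of negative type.

\begin{theorem}\label{thm:trade}
There are an absolute constant $C$, and constants $c_L,C_L>0$ depending only on $L$, with the following properties.

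(a) If $d,\tau\ge C\log n$, there are $\tau$-embeddings into $\R^d$ that satisfy the cost relation $(\sqrt6,\eps)$ on $\mathcal N_n$ with $\eps=C(1/\tau+1/\sqrt d)$.

(b) If $n\ge C_L(d+\tau^2)$, and $\tau$-embeddings into $\R^d$ satisfy the cost relation $(L,\eps)$ on $\mathcal N_n$, then $\eps\ge c_L(1/\tau+1/\sqrt d)$.

(c) If $n\ge C_Ld$, and arbitrary maps into $\R^d$ satisfy the cost relation $(L,\eps)$ on $\mathcal M_n$, then $\eps\ge1/(36L)$.
\end{theorem}

Thus, for $\tau=C\log n$, $d\asymp\log^2n$ and fixed $L\ge\sqrt6$, the optimal $\eps$ on $\mathcal N_n$ has order $1/\log n$.

\begin{remark}
The proof of (c) is unchanged if the alignments range over any closed subgroup of $O(\R^d)$. By \eqref{eq:split}, the restriction of $\cS_*$ to $\mathcal M_n$ has this form with $d=2n+1$. So the dimension used in Theorem~\ref{thm:main} has the optimal order among distances of this form.
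\end{remark}

\section{Conclusion}

Embedding two spaces separately and aligning the images by robust OT recovers their GW distance within a factor $2$, and within $\sqrt2$ for negative type. Additive errors return when the distortion or the dimension is constrained, and for negative type we determined their order. For general spaces, the best factor attainable coupling by coupling lies in $[\sqrt2,2]$, and we have not determined it. The alignment problem remains nonconvex, and we make no claim about its computational complexity.

\appendix
\section{Proofs}

We write $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Hilbert-Schmidt and trace norms. For self-adjoint $S$ we write $S=S_+-S_-$ and $|S|=S_++S_-$. The next two lemmas are known \cite{AY,BJL}; the lower bound in \eqref{eq:AY} is the Araki-Yamagami inequality. We include their short proofs.

\begin{lemma}\label{lem:pm}
For self-adjoint Hilbert-Schmidt operators $S,T$, one has $\||S|-|T|\|_2\le\|S-T\|_2$ and
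\[
\tfrac12\|S-T\|_2^2\le\|S_+-T_+\|_2^2+\|S_--T_-\|_2^2\le\|S-T\|_2^2 .
\]
\end{lemma}

\begin{proof}
Expanding the squares gives
$\|S-T\|_2^2-\||S|-|T|\|_2^2=4\tr(S_+T_-)+4\tr(S_-T_+)\ge0$.
By the parallelogram law, the middle term of the display equals $\frac12\|S-T\|_2^2+\frac12\||S|-|T|\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:proc}
Given $\phi,\psi$ and $\pi$, define $F,G:H\to L^2(\pi)$ by $Fh=\langle\phi,h\rangle$ and $Gh=\langle\psi,h\rangle$. Then $\|\phi-r\psi\|_\pi=\|F-Gr^*\|_2$ and
\begin{equation}\label{eq:trace}
P_\pi(\phi,\psi)=\|F\|_2^2+\|G\|_2^2-2\|F^*G\|_1 .
\end{equation}
In particular, $P_\pi$ is unchanged when $H$ is enlarged. With $A=(FF^*)^{1/2}$ and $B=(GG^*)^{1/2}$,
\begin{equation}\label{eq:AY}
\tfrac12\|A-B\|_2^2\le P_\pi(\phi,\psi)\le\|A-B\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first identity is Parseval's. A trace class operator $M$ satisfies $\sup_{r\in O(H)}\tr(Mr^*)=\|M\|_1$: to approach the supremum, match finitely many left and right singular vectors and extend orthogonally. This gives \eqref{eq:trace}.

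By polar decomposition, $A=UF^*$ and $B=GV^*$ for partial isometries $U,V$. Hence $\tr(AB)\le\|F^*G\|_1$, which gives the upper bound in \eqref{eq:AY}. For the lower bound, fix $r$ and consider
\[
S=\begin{pmatrix}0&F\\F^*&0\end{pmatrix},\qquad
T=\begin{pmatrix}0&Gr^*\\rG^*&0\end{pmatrix}
\qquad\text{on }L^2(\pi)\oplus H .
\]
The operators $|S|,|T|$ are block diagonal with first blocks $A,B$. By Lemma~\ref{lem:pm}, $\|A-B\|_2^2\le\|S-T\|_2^2=2\|F-Gr^*\|_2^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}

If $f\in\ker K_X$, the function $x\mapsto\langle k_X(x,\cdot),f\rangle$ is continuous and vanishes almost everywhere, hence everywhere. So every $k_X(x,\cdot)$ lies in the closed span of the $u_i^\pm$, which is orthogonal to the constants. Therefore
\begin{align*}
\|\Phi_X^s(x)-\Phi_X^s(x')\|^2&=|e_X(x)-e_X(x')|^2+\|k_X(x,\cdot)-k_X(x',\cdot)\|_{L^2(\mu)}^2\\
&=\|d_X(x,\cdot)-d_X(x',\cdot)\|^2_{L^2(\mu)} .
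\end{align*}
This is at most $d_X^2(x,x')$. It is positive for $x\ne x'$, because $\mu$ has full support.

Regard the three summands of $\HH$ as subspaces, and fix $r\in O(\HH)$. Then $\Phi_X^s-r\Phi_Y^s=V_0+s_+V_++s_-V_-$, where $V_0=e_Xh_0-e_Y\,rh_0$ and $V_\pm=\phi_X^\pm-r\phi_Y^\pm$. The maximum over $s$ is at least the average, in which the cross terms cancel:
\[
\max_s\|\Phi_X^s-r\Phi_Y^s\|_\pi^2\ge\|V_0\|_\pi^2+\|V_+\|_\pi^2+\|V_-\|_\pi^2 .
\]
Since $e_X,e_Y\ge0$, we have $\|V_0\|\ge|e_X-e_Y|$ pointwise. Also $\|V_\pm\|_\pi^2\ge P_\pi(\phi_X^\pm,\phi_Y^\pm)$, because enlarging $\ell_2$ to $\HH$ does not change $P_\pi$. This proves ``$\ge$'' in \eqref{eq:split}. For ``$\le$'', take $r=1\oplus r_+\oplus r_-$. The cost then does not depend on $s$, and $r_+,r_-$ can be optimized separately. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $z=(x,y)$, $\delta=m_X-m_Y$ and $a(z)=e_X(x)-e_Y(y)-\delta$. Then
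\[
d_X(x,x')-d_Y(y,y')=\delta+a(z)+a(z')+\big(k_X(x,x')-k_Y(y,y')\big).
\]
The function $a$ has mean zero, and the last term has mean zero in each of $z$ and $z'$. So the four terms are orthogonal in $L^2(\pi\otimes\pi)$. Let $S,T$ be the operators on $L^2(\pi)$ with kernels $k_X(x,x')$ and $k_Y(y,y')$. We obtain
\begin{equation}\label{eq:J}
J_\pi=\delta^2+2\|a\|_\pi^2+\|S-T\|_2^2,\qquad \|e_X-e_Y\|_\pi^2=\delta^2+\|a\|_\pi^2 .
\end{equation}

The functions $z\mapsto u_i^\pm(x)$ are orthonormal in $L^2(\pi)$, so $S_\pm=\sum_i\lambda_i^\pm u_i^\pm\otimes u_i^\pm$. The operator $F$ that Lemma~\ref{lem:proc} attaches to $\phi_X^\pm$ sends the $i$th basis vector to $\lambda_i^\pm u_i^\pm$. Hence $(FF^*)^{1/2}=S_\pm$. The same holds for $\phi_Y^\pm$ and $T_\pm$, and \eqref{eq:AY} gives
\begin{equation}\label{eq:blocks}
\tfrac12\|S_\pm-T_\pm\|_2^2\le P_\pi(\phi_X^\pm,\phi_Y^\pm)\le\|S_\pm-T_\pm\|_2^2 .
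\end{equation}
Sum over the two signs and use Lemma~\ref{lem:pm} and \eqref{eq:split}:
\begin{equation}\label{eq:final}
\delta^2+\|a\|_\pi^2+\tfrac14\|S-T\|_2^2\le C_\pi\le\delta^2+\|a\|_\pi^2+\|S-T\|_2^2 .
\end{equation}
Comparing with \eqref{eq:J} gives $\frac14J_\pi\le C_\pi\le J_\pi$.

If $X$ has negative type, write $d_X(x,x')=\|g(x)-g(x')\|^2$ with $\int g\diff\mu=0$. Then $k_X(x,x')=-2\langle g(x),g(x')\rangle$, so $S_+=0$ and $\phi_X^+=0$. If $Y$ has negative type too, \eqref{eq:blocks} gives \eqref{eq:final} with $\frac12$ in place of $\frac14$. Hence $C_\pi\ge\frac12J_\pi$.

Finally, by \eqref{eq:split}, $\cS_*(X,Y)$ is the infimum of $\|\Phi_X-r\Phi_Y\|_\pi$ over couplings $\pi$ and over $r$ in the group $\{1\}\times O(\ell_2)\times O(\ell_2)$. It is therefore symmetric. Given couplings $\pi_1$ of $X,Y$ and $\pi_2$ of $Y,Z$, glue them along $Y$ and let $\pi$ be the resulting coupling of $X,Z$. Then
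\[
\|\Phi_X-r_1r_2\Phi_Z\|_\pi\le\|\Phi_X-r_1\Phi_Y\|_{\pi_1}+\|\Phi_Y-r_2\Phi_Z\|_{\pi_2},
\]
which gives the triangle inequality. By the comparison just proved, $\cS_*$ vanishes exactly when $\GW$ does. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) If $X$ is a uniform two-point space and $Y$ is a point, then $a=0$ and $C_\pi=m_X^2+\|K_X\|_2^2=J_\pi$. So the constant $1$ is attained.

For the other constant, let $X=A\sqcup B\sqcup\{p,q\}$ with $|A|=|B|=8$ and uniform measure. Distinct points are at distance $4$ if they lie in the same one of these three parts, and at distance $3$ otherwise. Let $u,v$ be the normalizations in $L^2(\mu)$ of $1_A-1_B$ and $1_{\{p\}}-1_{\{q\}}$. Direct computation gives $K_Xu=\lambda u$ and $K_Xv=-\lambda v$ with $\lambda=2/9$.

The kernel $w=u\otimes v+v\otimes u$ vanishes on the diagonal. For small $t>0$, $d_X+tw$ is therefore a metric on $X$; call the resulting mm-space $X_t$. Since $d_X$ takes integer values, as soon as $|tw|\le\frac12$ we have
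\[
|d_X(x,x')-d_X(y,y')-tw(y,y')|\ge|tw(y,y')| .
\]
Thus $\GW^2(X,X_t)\ge2t^2$.

Passing to $X_t$ leaves $e_X$ unchanged and changes $K_X$ only on the span of $u$ and $v$. There the new eigenvalues are $\pm\sqrt{\lambda^2+t^2}$, with unit eigenvectors $u+\frac t{2\lambda}v+O(t^2)$ and $v-\frac t{2\lambda}u+O(t^2)$. So two coordinates of the embedding move, each by $t/2+O(t^2)$ in $L^2(\mu)$. The diagonal coupling gives $\cS_*^2(X,X_t)\le t^2/2+O(t^3)$. Now let $t\to0$.

(b) By scaling, assume the two points are at distance $1$. Let $\pi_0$ be the diagonal coupling and $\pi_t=(1-t)\pi_0+t\,\mu\otimes\mu$. Then $J_{\pi_t}=t(2-t)/2$. Put $V=2\sup_i\operatorname{Var}_\mu(\phi^i)$. Under $\pi_1$ the two arguments are independent, so the cost is at least $V$ for every $r$. Hence $V\le c_2/2$. Under $\pi_t$, the choice $r=\mathrm{Id}$ has cost $tV$. Thus $c_1t(2-t)/2\le tc_2/2$, and we let $t\to0$. \qed

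\subsection{Proof of Theorem~\ref{thm:fixed}(a)}

Write $\Phi_X^\circ=\Phi_X-m_Xh_0$. For $p,q\ge0$ and $r\in O(\HH)$, put $v(r)=\|\Phi_X^\circ-r\Phi_Y^\circ\|_\pi$ and $\theta=\|h_0-rh_0\|$. Separating the means gives
\[
E(r):=\|(ph_0+\Phi_X^\circ)-r(qh_0+\Phi_Y^\circ)\|_\pi^2=(p-q)^2+pq\,\theta^2+v(r)^2 .
\]
Suppose $\sigma_X\sigma_Y\le\eta\,pq$. Let $R$ be a rotation of a plane containing $h_0$ and $rh_0$ that sends $rh_0$ to $h_0$, extended by the identity. Both $R-\mathrm{Id}$ and $R^{-1}-\mathrm{Id}$ have operator norm $\theta$. Hence
\[
v(Rr)\le v(r)+\theta\min(\sigma_X,\sigma_Y)\le v(r)+\sqrt{\eta}\,\sqrt{pq}\,\theta .
\]
By the Cauchy-Schwarz inequality, $E(Rr)\le(1+\eta)E(r)$. Let $v_0=\inf\{v(r):rh_0=h_0\}$. We have shown that
\begin{equation}\label{eq:anchor}
\frac{(p-q)^2+v_0^2}{1+\eta}\le\inf_{r\in O(\HH)}E(r)\le(p-q)^2+v_0^2 .
\end{equation}
Since $\phi_X^+=\phi_Y^+=0$, Lemma~\ref{lem:proc} and \eqref{eq:split} show that $C_\pi$ is the infimum of $\|\Phi_X-r\Phi_Y\|^2_\pi$ over the $r$ that fix $h_0$. That is, $C_\pi=(m_X-m_Y)^2+v_0^2$.

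Take first $p=m_X+T$ and $q=m_Y+T$. Applying \eqref{eq:J} to $X$ and a point shows that $\sigma_X\le\Delta_X$, and likewise for $Y$. So $\eta=\Delta_X\Delta_Y/T^2$ is admissible, and \eqref{eq:anchor} with Theorem~\ref{thm:main} gives the second pair of inequalities.

Take next $p=m_X+\sigma_X$, $q=m_Y+\sigma_Y$ and $\eta=1$. The numbers $p-q$ and $m_X-m_Y$ differ by $|\sigma_X-\sigma_Y|\le v_0$. Since $(|b|+v_0)^2+v_0^2\le3(b^2+v_0^2)$ for every real $b$, we get $\frac13C_\pi\le(p-q)^2+v_0^2\le3C_\pi$. Now \eqref{eq:anchor} and Theorem~\ref{thm:main} give the first pair. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(b)}

Suppose that $c_1,c_2$ exist. Let $Q=(\frac54,\frac74)\times(-\frac14,\frac14)$. Take $2N$ points, and a function $u$ equal to $1$ on half of them and to $-1$ on the rest. For $q=(m,\gamma)\in Q$, let $X_N(q)$ be the uniform space with distance $m+\gamma u(x)u(x')\in(1,2)$ for $x\ne x'$. Below, $o(1)$ refers to $N\to\infty$.

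\textbf{Step 1. GW distances.} The metric of $X_N(q)$ differs from the kernel $m+\gamma\,u\otimes u$ by at most $\sqrt{2/N}$ in $L^2$. Under a coupling $\pi$, the squared $L^2$ distance between two such kernels is
\[
(m-m')^2+\gamma^2+\gamma'^2-2\gamma\gamma'\rho^2,\qquad\rho=\int u(x)u(y)\diff\pi\in[-1,1],
\]
and $\rho=1$ is attainable. Considering the two signs of $\gamma\gamma'$, we find
\begin{equation}\label{eq:two}
\tfrac1{\sqrt2}|q-q'|-o(1)\le\GW(X_N(q),X_N(q'))\le|q-q'|+o(1).
\end{equation}
In the same way, $\GW(X_N(q),X_M(q))=o(1)$ for $M=\lfloor\sqrt N\rfloor$.

\textbf{Step 2. The embeddings are asymptotically planar.} Let $\phi=\phi_{X_N(q)}$. By equivariance, $\langle\phi(x),\phi(x')\rangle$ depends only on whether $x=x'$ and on $u(x)u(x')$. The operator with this kernel is therefore scalar on the constants, on $\R u$, and on the orthogonal complement of both. Call the three eigenvalues $\alpha^2$, $\beta^2$ and $\eta^2/(2N-2)$, with $\alpha,\beta,\eta\ge0$. Setting $b=\int\phi\diff\mu$ and $w=\int u\phi\diff\mu$, we get
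\[
\phi=b+uw+\zeta,\qquad b\perp w,\quad\|b\|=\alpha,\quad\|w\|=\beta,\quad\|\zeta\|_{L^2(\mu)}=\eta .
\]
Compare $\phi$ with $\phi_{X_M(q)}$, in the notation of Lemma~\ref{lem:proc}. The operator $Gr^*$ has rank at most $2M$, while $F$ has the singular value $\eta/\sqrt{2N-2}$ with multiplicity at least $2N-2$. The Eckart-Young theorem gives
\[
\eta^2\Big(1-\frac{2M}{2N-2}\Big)\le\cP^2(\phi,\phi_{X_M(q)})\le c_2^2\,\GW^2(X_N(q),X_M(q)).
\]
Hence $\eta=o(1)$.

\textbf{Step 3. A topological contradiction.} Put $f_N(q)=(\alpha,\beta)$. For two maps $b+uw$ and $b'+uw'$ as above, the cost is
\[
\|b-rb'\|^2+\|uw-u\,rw'\|_\pi^2\ge(\alpha-\alpha')^2+(\beta-\beta')^2,
\]
with equality for the diagonal coupling and a suitable $r$. By \eqref{eq:pert} and Step 2,
\[
\cP(\phi_{X_N(q)},\phi_{X_N(q')})=|f_N(q)-f_N(q')|+o(1).
\]
Comparison with the one-point space shows that the $f_N$ are uniformly bounded. Let $f:Q\to[0,\infty)^2$ be their pointwise limit along a free ultrafilter. By \eqref{eq:two}, $f$ is bi-Lipschitz. By Brouwer's invariance of domain, $f(Q)$ is open in $\R^2$.

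When $\gamma=0$, however, every permutation is an automorphism, so $\beta^2=\eta^2/(2N-2)=o(1)$. Thus $f(Q)$ meets the boundary of $[0,\infty)^2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:trade}(a)}

We use two classical results. Every metric space with at most $n$ points embeds in Hilbert space with distortion $O(\log n)$ \cite{Bou}. For any $n$ points in Hilbert space, some linear map into dimension $O(\log n)$ multiplies each of their distances by a factor in $[1,2]$ \cite{JL}.

The next lemma is in the spirit of the embeddings of constant average distortion in \cite{ABN}. Its proof truncates distances with the Gaussian kernel, a device that goes back to \cite{Sch}.

\begin{lemma}\label{lem:beta}
There are an absolute constant $C_0$ and an integer $d_0\le C_0\log n$ such that every $X\in\mathcal M_n$ has a $(C_0\log n)$-embedding $\beta_X:X\to\R^{d_0}$ with $\|\beta_X\|_{L^2(\mu)}\le8\Delta_X$.
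\end{lemma}

\begin{proof}
Choose $x_0$ such that $\rho=d_X(x_0,\cdot)$ satisfies $\|\rho\|_{L^2(\mu)}\le\Delta_X$. Let $b$ be a $\tau_0$-embedding with $1\le\tau_0=O(\log n)$ and $b(x_0)=0$. For $x\ne x_0$ put
\[
z(x)=\big(b(x)/\rho(x),\ \tau_0\log\rho(x)\big).
\]
The Gaussian kernel is positive definite, so there are unit vectors $g(x)$ with $\langle g(x),g(x')\rangle=\exp(-\|z(x)-z(x')\|^2/2)$. Set $\gamma(x)=\rho(x)g(x)$ and $\gamma(x_0)=0$. The map $\gamma$ preserves distances to $x_0$.

Take two other points at distance $\delta$. Use primes for values at the second, and assume $\rho\ge\rho'$. With $s=\|z-z'\|^2$,
\[
\|\gamma-\gamma'\|^2=(\rho-\rho')^2+2\rho\rho'(1-e^{-s/2}),\qquad
\tfrac12\min(s,1)\le2(1-e^{-s/2})\le s .
\]
Let $w=\rho\,\|b/\rho-b'/\rho'\|=\|b-b'-(\rho-\rho')b'/\rho'\|$. Since $\|b'\|\le\tau_0\rho'$ and $\rho-\rho'\le\delta$,
\[
\delta-\tau_0(\rho-\rho')\le w\le2\tau_0\delta .
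\]
We also have the elementary bounds $\sqrt{\rho\rho'}\log(\rho/\rho')\le\rho-\rho'\le\rho\log(\rho/\rho')$. Together these give
\[
\rho\rho's\le5\tau_0^2\delta^2,\qquad\rho^2s\ge w^2+\tau_0^2(\rho-\rho')^2\ge\delta^2/2 .
\]
The first inequality yields $\|\gamma-\gamma'\|^2\le6\tau_0^2\delta^2$. For a lower bound, note that $\delta\le\rho+\rho'$. If $\rho'\le\rho/2$, then $\|\gamma-\gamma'\|\ge\rho-\rho'\ge\delta/3$. Otherwise $\|\gamma-\gamma'\|^2\ge\frac14\min(\rho^2s,\rho^2)\ge\delta^2/16$.

Let $\beta_X$ be $4\gamma$ followed by the linear map of \cite{JL}. It is a $20\tau_0$-embedding with $\beta_X(x_0)=0$ and $\|\beta_X(x)\|\le8\rho(x)$.
\end{proof}

Choose $C$ so large that $d,\tau\ge C\log n$ implies $l:=d-d_0-1\ge d/2$ and $C_0\log n\le\tau/2$. Let $X\in\mathcal N_n$, and order the $\lambda_i^-$ decreasingly. Since $K_X\le0$,
\[
\sum_i\lambda_i^-=-\int k_X(x,x)\diff\mu(x)=m_X\le\Delta_X .
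\]
Let $\Psi_X^{(l)}$ keep the $h_0$-coordinate of $\Psi_X$ and the first $l$ coordinates of $\phi_X^-$. It is $1$-Lipschitz, and
\[
\|\Psi_X-\Psi_X^{(l)}\|_{L^2(\mu)}^2=\sum_{i>l}(\lambda_i^-)^2\le\Delta_X^2/l .
\]
Hence $\phi_X=(\frac\tau2\Psi_X^{(l)},\beta_X)$ is a $\tau$-embedding into $\R^d$. By Lemma~\ref{lem:proc} we may compute $\cP$ in $\HH\oplus\R^{d_0}$, where \eqref{eq:pert} gives
\[
\Big|\tfrac2\tau\cP(\phi_X,\phi_Y)-\cP(\Psi_X,\Psi_Y)\Big|\le\big(16/\tau+\sqrt{2/d}\big)(\Delta_X+\Delta_Y).
\]
By Theorem~\ref{thm:fixed}(a), $\sqrt2\,\cP(\Psi_X,\Psi_Y)$ lies between $\GW/\sqrt6$ and $\sqrt6\,\GW$. Take $\kappa=2\sqrt2/\tau$ and $C\ge16\sqrt2$. \qed

\subsection{Proof of Theorem~\ref{thm:trade}(b) and (c)}

\begin{lemma}\label{lem:pack}
There is $l_0$ such that, for all $l\ge l_0$ and $0<t\le\frac13$, there are at least $e^{l^2/10}$ uniform $l$-point spaces of size at most $\frac43$ whose pairwise GW distances lie in $[t/2,2t]$. If $t\le1/(3\sqrt l)$, they have negative type.
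\end{lemma}

\begin{proof}
Let $\xi$ be a symmetric $l\times l$ matrix with zero diagonal and $N=\binom l2$ independent uniform signs above it. Let $X_\xi$ be the uniform space with $d_\xi(i,j)=1+t\xi_{ij}\in[\frac23,\frac43]$ for $i\ne j$. The diagonal coupling shows that any two of these spaces are within $2t$ of each other.

Fix a sign matrix $\xi'$, and suppose that a coupling $\pi$ of $X_\xi$ and $X_{\xi'}$ has $J_\pi<t^2/4$. Draw $f(1),\dots,f(l)$ independently, with $f(i)$ of law $\pi(\cdot\mid i)$. Then
\[
J_\pi\ge l^{-2}\,\mathbb E\sum_{i\ne j}|d_\xi(i,j)-d_{\xi'}(f(i),f(j))|^2 .
\]
Each nonzero summand is at least $4t^2$. So for some map $f$, fewer than $l^2/32\le N/8$ unordered pairs give a nonzero summand.

For fixed $f$ and random $\xi$, the unordered pairs give nonzero summands independently, each with probability at least $\frac12$. Hoeffding's inequality and a union bound over $f$ give, for large $l$,
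\[
\mathbb P\big(\GW(X_\xi,X_{\xi'})<t/2\big)\le l^le^{-9N/32}\le\tfrac12e^{-l^2/10} .
\]
Since $\|\xi\|_{\rm op}/\sqrt l\to2$ in probability \cite{FK}, the event $\|\xi\|_{\rm op}\le3\sqrt l$ has probability at least $\frac12$ for large $l$. A maximal $t/2$-separated subset of this event therefore has at least $e^{l^2/10}$ elements. For its members, $\sum_ic_i=0$ implies $\sum_{i,j}c_ic_jd_\xi(i,j)\le(3t\sqrt l-1)\sum_ic_i^2$. This proves the last claim.
\end{proof}

\textbf{Step 1. Dimension.} Fix an integer $l_L\ge l_0$ with $l_L>10\log(25L^2)$, and put $l=l_Ld$. We claim that if arbitrary maps into $\R^d$ satisfy the cost relation $(L,\eps)$ on the family of Lemma~\ref{lem:pack}, then $\eps>t/(12L)$.

Otherwise the additive term is at most $t/(4L)$, so distinct members satisfy
\[
t/(4L)\le\kappa\,\cP(\phi_X,\phi_Y)\le3Lt .
\]
By Birkhoff's theorem, the infimum over couplings in $\cP$ is attained at a permutation. So $\kappa\cP$ is the distance between the orbits of the vectors $\kappa\,l^{-1/2}(\phi_X(i))_{i\le l}\in\R^{ld}$ under permutations and $O(\R^d)$. Fix one of these vectors, and choose in every other orbit a point within $3Lt$ of it. The chosen points are $t/(4L)$-separated. Comparing volumes gives $e^{l^2/10}\le(1+24L^2)^{ld}$, which contradicts the choice of $l$. This proves the claim.

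Assume $n\ge l_Ld$. The choice $t=\frac13$ proves (c). The choice $t=1/(3\sqrt l)$ shows that on $\mathcal N_n$, for arbitrary maps into $\R^d$,
\begin{equation}\label{eq:dim}
\eps>a_L/\sqrt d,\qquad\text{where } a_L=1/(36L\sqrt{l_L}).
\end{equation}

\textbf{Step 2. Distortion.} Now let the $\phi_X$ be $\tau$-embeddings, with means $\bar\phi_X$. Then $\|\phi_X-\bar\phi_X\|_{L^2(\mu)}\le\tau\Delta_X$. The value of $\cP$ on two constant maps is the absolute difference of their norms. By \eqref{eq:pert}, the constant real-valued maps $x\mapsto\|\bar\phi_X\|$ therefore satisfy the cost relation $(L,\eps+\kappa\tau)$ on $\mathcal N_n$. Applying \eqref{eq:dim} in dimension one gives
\begin{equation}\label{eq:kappa}
\eps+\kappa\tau>a_L .
\end{equation}

Let $j=\lfloor n/2\rfloor$. Let $X,Y\in\mathcal N_n$ be the uniform spaces with $2j$ and $j$ points in which all nonzero distances equal $1$. A two-to-one map from $X$ to $Y$ shows that $\GW^2(X,Y)\le1/(2j)\le2/n$.

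The open balls of radius $\frac12$ around the $2j$ points of $\phi_X(X)$ are disjoint. For every $r$, at least $j$ of them miss $r\phi_Y(Y)$. So half of the mass travels at least $\frac12$, and $\cP^2(\phi_X,\phi_Y)\ge\frac18$. The cost relation now gives $\kappa\le4L/\sqrt n+6\eps$.

Inserting this in \eqref{eq:kappa} and using $\tau\ge1$, we get $a_L<7\tau\eps+4L\tau/\sqrt n$. If $n\ge(8L\tau/a_L)^2$, then $\eps>a_L/(14\tau)$. Together with \eqref{eq:dim}, this proves (b). \qed

\end{document}
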